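# Stable Maximum Coverage with Square-Root Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum coverage with $m$ sets and budget $k$, under the requirement that editing one universe element changes at most $s$ output sets in expectation. Haris, Spaeh, Varma and Yoshida obtain the factor $1-1/e$ with additive error $O(k^2\log k\,\log(m/k)/s)$. We keep the factor and reduce the error to $O(\min\{k^{3/2}/s,\,k^2/s^2\}\log(m/k))$. The same algorithm gives a $(1-1/e-\varepsilon)$-approximation with no additive error and sensitivity $O(\sqrt{k\log(m/k)/\varepsilon})$. We also prove that the exponent $3/2$ is optimal among bounds that are polylogarithmic in $m$. For every fixed $\delta>0$, if $\log m\ge k^\delta$ and $s\le k^{1/2-\delta}$, then every constant approximation factor requires additive error $\Omega(k^{3/2-\delta}\log m/s)$, regardless of running time.

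## 1 Introduction

In maximum coverage, one selects $k$ of $m$ given sets so as to cover as many universe elements as possible. The elements are often individual records, such as users or demand points, and the selected sets are decisions that are costly to revise. A correction to one record should therefore alter only a few of these decisions.

Haris et al. [2026] formalized this requirement. They call an algorithm $s$-stable if its outputs on two instances that differ in one record, computed with the same seed, have expected symmetric difference at most $s$. For a parameter $\lambda>0$, their algorithm has sensitivity $O(k\log k/\lambda)$ and expected coverage at least $(1-1/e)(\mathrm{OPT}-\lambda k\log(m/k))$. At a fixed sensitivity, the additive error is thus at least quadratic in $k$. We ask what the correct exponent is.

**Our Results** We give an algorithm with sensitivity
$$\min\left\{2k,\ \frac{4\sqrt k}{\lambda},\ \sqrt{\frac{8k}{\lambda}}\right\}$$
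and expected coverage at least
$$(1-1/e)\bigl(\mathrm{OPT}-\lambda\min\{k,\mathrm{OPT}\}\log(m/k)\bigr).$$
This is Theorem 1. It improves the earlier sensitivity by a factor of order $\sqrt k\log k$ at the same utility. It also yields a purely multiplicative guarantee at sensitivity about $\sqrt{k\log(m/k)}$. The additive guarantee extends to sums of bounded monotone submodular functions (Appendix B).

Theorem 2 is a nearly matching lower bound when $\log m\ge k^\delta$. It applies to every constant approximation factor, even on instances where $k$ sets cover the whole universe.

| | Factor | Additive error at sensitivity $s$ |
|---|---|---|
| Haris et al. [2026] | $1-1/e$ | $O(k^2\log k\,\log(m/k)/s)$ |
| Corollary 1 | $1-1/e$ | $O(\min\{k^{3/2}/s,\ k^2/s^2\}\log(m/k))$ |
| Theorem 2 ($\log m\ge k^\delta$, $s\le k^{1/2-\delta}$) | any constant | $\Omega(k^{3/2-\delta}\log m/s)$ |

**Our Techniques** The algorithm follows the plan of Haris et al.: maximize an entropy-regularized concave relaxation, then round with shared randomness. The gain comes from measuring the movement of the maximizer in Hellinger distance. In that distance, both the curvature of the entropy and the Lipschitz constant of one record are independent of $k$. Converting to $\ell_1$ costs only $\sqrt k$.

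Most of the work is in the lower bound. We build instances in which covering even a small constant fraction of the universe requires predicting a Gaussian function. Each value of this function has covariance at most roughly $k^{-1/2}$ with each input coordinate. Gaussian integration by parts shows that a stable algorithm cannot make this prediction.

### 1.1 Related work and positioning

**Stable coverage and correlated rounding.** The model, the capped relaxation and the regularizer are those used by Haris et al. [2026]. Their factor $\log k$ is the stretch of the hypersimplex sampler of Naor et al. [2026]. Constant stretch is now known [Anari et al., 2026, Cesari and Colomboni, 2026], but substituting it into the earlier analysis can only bring the error down to $O(k^2\log(m/k)/s)$. We avoid hypersimplex sampling by making $k$ independent draws, a standard rounding for coverage (see, e.g., Dughmi [2011]). The draws are coupled by exponential clocks, as in Buchbinder et al. [2013].

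**Regularized programs and privacy.** Regularized linear programs give Lipschitz algorithms for covering and packing, with bounds that involve the square root of the instance size [Kumabe and Yoshida, 2023, Liu et al., 2024]. Our sensitivity depends only on $k$ and $\lambda$. We use the fact that a record contributes at most one to the whole objective. Gupta et al. [2010] exploited the same fact for differential privacy.

**Sensitivity lower bounds.** Yoshida and Zhang [2026] prove an $\Omega(k)$ sensitivity bound for maximum coverage at approximation factors sufficiently close to one. Fleming et al. [2026] prove polynomial bounds for set cover through low-soundness label cover. Theorem 2 concerns coverage at factors $1-1/e$ and below, and its construction is direct. It draws on three older ideas: partition gadgets [Feige, 1998], parallel repetition derandomized by subspaces [Dinur and Meir, 2011], and averaging the derivative of a Lipschitz map [Johnson and Lindenstrauss, 1984].

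## 2 Problem Setup

Let $1\le k\le m$, and let $U$ be a finite universe. An instance is a list $I=(F_1,\dots,F_m)$ of subsets of $U$. The incidence pattern of $u\in U$ is $N_I(u)=\{i:u\in F_i\}$. We write
$$f_I(S)=\Bigl|\bigcup_{i\in S}F_i\Bigr|,\qquad \mathrm{OPT}_I=\max_{|S|\le k}f_I(S),\qquad \rho_k=1-(1-1/k)^k>1-1/e.$$
Logarithms are natural.

Our fractional solutions lie in the scaled simplex $\Delta_k=\{x\in\mathbb R^m_{\ge0}:\sum_i x_i=k\}$, whose coordinates may exceed one. Put $x(A)=\sum_{i\in A}x_i$. The Hellinger distance is $d_{\mathrm H}(x,y)=\|\sqrt x-\sqrt y\|_2$, with coordinatewise square roots. For $x,y\in\Delta_k$, Cauchy–Schwarz gives
$$\|x-y\|_1\le\|\sqrt x+\sqrt y\|_2\,d_{\mathrm H}(x,y)\le2\sqrt k\,d_{\mathrm H}(x,y).\tag{1}$$

### 2.1 Stability

The following two definitions are from Haris et al. [2026].

**Definition 1 (Adjacency).** We write $I\sim I'$ if $N_I(u)\ne N_{I'}(u)$ for at most one $u\in U$.

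**Definition 2 (Stable algorithm).** An algorithm $\mathcal A$ with seed $\omega$ is $s$-stable if $\mathbb E_\omega|\mathcal A(I;\omega)\triangle\mathcal A(I';\omega)|\le s$ whenever $I\sim I'$.

## 3 The Algorithm and Main Results

> **Algorithm $\mathcal A_\lambda$**
>
> **Fractional stage.** Let $x_I$ maximize $H_I-\lambda R$ over $\Delta_k$, where
> $$H_I(x)=\sum_{u\in U}\min\{1,x(N_I(u))\},\qquad R(x)=\sum_{i=1}^m x_i\log\frac{m x_i}{k}.$$
>
> **Rounding stage.** The seed consists of independent rate-one exponential variables $\omega_{j,i}$, for $j\in[k]$ and $i\in[m]$. For each $j$, draw the index $i$ that minimizes $\omega_{j,i}/x_{I,i}$. Take the set of drawn indices and add the smallest unused indices until it has size $k$. Output this set $S_I(\omega)$.

**Theorem 1.** *For every $\lambda>0$, the output has size $k$, and for all $I\sim I'$,*
$$\mathbb E_\omega|S_I(\omega)\triangle S_{I'}(\omega)|\le\min\left\{2k,\ \frac{4\sqrt k}{\lambda},\ \sqrt{\frac{8k}{\lambda}}\right\}.$$
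*For every instance $I$,*
$$\mathbb E_\omega f_I(S_I(\omega))\ge\rho_k\bigl(\mathrm{OPT}_I-\lambda\min\{k,\mathrm{OPT}_I\}\log(m/k)\bigr).$$

The choices $\lambda=\min\{4\sqrt k/s,\,8k/s^2\}$ and $\lambda=\varepsilon/\log(m/k)$ give the following two tradeoffs.

**Corollary 1.** *For every $s>0$, there is an $s$-stable algorithm with expected coverage at least*
$$(1-1/e)\,\mathrm{OPT}_I-\min\left\{\frac{4k^{3/2}}{s},\frac{8k^2}{s^2}\right\}\log(m/k).$$

**Corollary 2.** *For $m>k$ and $\varepsilon\in(0,1)$, there is a $\sqrt{8k\log(m/k)/\varepsilon}$-stable algorithm with expected coverage at least $(1-1/e-\varepsilon)\mathrm{OPT}_I$.*

Our second result limits both tradeoffs.

**Theorem 2.** *Fix $c,\delta\in(0,1/2)$. Let $k$ be sufficiently large in terms of $c$ and $\delta$, let $\log m\ge k^\delta$, and let $0<s\le k^{1/2-\delta}$. For every $s$-stable algorithm $\mathcal A$, there is an instance $I$ with $m$ sets, in which $k$ sets cover the universe, such that*
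$$\mathrm{OPT}_I\ge\frac{k^{3/2-\delta}\log m}{s}\qquad\text{and}\qquad\mathbb E_\omega f_I(\mathcal A(I;\omega))\le c\,\mathrm{OPT}_I.$$

Hence, in this range, factor $2c$ requires additive error at least $c\,k^{3/2-\delta}\log m/s$. Taking $m=\lceil e^{k^\delta}\rceil$ with $\delta$ small has two consequences for every fixed $b$ and every constant approximation factor:

- Additive error $O(k^a\log^b m/s)$ is impossible for $a<3/2$.
- Without additive error, sensitivity $O(k^a\log^b m)$ is impossible for $a<1/2$.

**Proof Strategy** Section 4 analyzes the fractional stage and Section 5 the rounding. Section 6 combines them into Theorem 1. Section 7 proves Theorem 2 and can be read independently.

## 4 Stage 1: Fractional Stability in Hellinger Distance

The objective $H_I-\lambda R$ is continuous and strictly concave, so $x_I$ exists and is unique. We use its optimality in the following form.

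**Lemma 1.** *All coordinates of $x=x_I$ are positive, and for every $y\in\Delta_k$,*
$$H_I(y)-H_I(x)\le\lambda\sum_i(y_i-x_i)\log x_i.$$

*Proof.* Let $x^\theta=x+\theta(y-x)$ for $0<\theta\le1$. Concavity of $H_I$ and optimality of $x$ give
$$H_I(y)-H_I(x)\le\frac{H_I(x^\theta)-H_I(x)}{\theta}\le\lambda\,\frac{R(x^\theta)-R(x)}{\theta}.$$
If some $x_i$ were zero, then for positive $y$ the right side would tend to $-\infty$ as $\theta\to0$. So $x$ is positive. Letting $\theta\to0$ and using $\sum_i(y_i-x_i)=0$ proves the inequality. □

### 4.1 Approximation Guarantee

**Theorem 3.** $H_I(x_I)\ge\mathrm{OPT}_I-\lambda\min\{k,\mathrm{OPT}_I\}\log(m/k)$.

*Proof.* Let $S^\star$ be an inclusion-minimal optimal solution, and let $r=|S^\star|$. Each member covers an element that no other member covers, so $r\le\min\{k,\mathrm{OPT}_I\}$.

Define $y\in\Delta_k$ by $y_i=1$ on $S^\star$ and $y_i=(k-r)/(m-r)$ elsewhere. The latter value is at most $k/m$, so $R(y)\le r\log(m/k)$. Also $H_I(y)\ge\mathrm{OPT}_I$. Jensen's inequality gives $R\ge0$ on $\Delta_k$. Therefore
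$$H_I(x_I)\ge H_I(x_I)-\lambda R(x_I)\ge H_I(y)-\lambda R(y)\ge \mathrm{OPT}_I-\lambda r\log(m/k).\qquad\square$$

### 4.2 Sensitivity Analysis

**Lemma 2.** *Let $N\subseteq[m]$ and $h(x)=\min\{1,x(N)\}$. Then $|h(x)-h(y)|\le\min\{1,2d_{\mathrm H}(x,y)\}$.*

*Proof.* The quantity $\sqrt{x(N)}$ is the Euclidean norm of the restriction of $\sqrt x$ to $N$. Hence $|\sqrt{h(x)}-\sqrt{h(y)}|\le d_{\mathrm H}(x,y)$. Both bounds now follow from $0\le h\le1$. □

**Theorem 4.** *If $I\sim I'$, then $d_{\mathrm H}(x_I,x_{I'})\le\min\{1/\lambda,\,1/\sqrt{2\lambda}\}$.*

*Proof.* Put $x=x_I$, $x'=x_{I'}$ and $d=d_{\mathrm H}(x,x')$. Apply Lemma 1 to $I$ with $y=x'$ and to $I'$ with $y=x$, and add:
$$\lambda\sum_i(x_i-x_i')(\log x_i-\log x'_i)\le\bigl[H_I(x)-H_I(x')\bigr]-\bigl[H_{I'}(x)-H_{I'}(x')\bigr].$$
On the right, all records except the edited one cancel. By Lemma 2, the right side is at most $\min\{2,4d\}$.

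For $a\ge b>0$, Cauchy–Schwarz gives
$$4(\sqrt a-\sqrt b)^2=\Bigl(\int_b^a\tau^{-1/2}\,d\tau\Bigr)^2\le(a-b)(\log a-\log b).$$
So the left side is at least $4\lambda d^2$. The claim follows from $4\lambda d^2\le\min\{2,4d\}$. □

## 5 Stage 2: Common-Seed Rounding by Independent Draws

Let $\mathrm{Round}_\omega(x)$ denote the rounding stage applied to $x\in\Delta_k$, with the convention $\omega_{j,i}/0=\infty$.

**Theorem 5.** *For all $x,y\in\Delta_k$ and every instance $I$:*

1. $\mathbb E f_I(\mathrm{Round}_\omega(x))\ge\rho_kH_I(x)$.
2. $\mathbb E|\mathrm{Round}_\omega(x)\triangle\mathrm{Round}_\omega(y)|\le2\|x-y\|_1$.

*Proof.* The draws are independent with distribution $x/k$. An element with $x(N_I(u))=\tau$ is therefore covered with probability at least $1-(1-\tau/k)^k$. This function is concave and increasing on $[0,k]$ and vanishes at zero, so it is at least $\rho_k\min\{1,\tau\}$. Summing over $u$ proves part 1.

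For part 2, fix a draw $j$ and an index $i$ with $x_i,y_i>0$. Conditioning on $\omega_{j,i}$ shows that both executions draw $i$ with probability
$$\Bigl(\sum_l\max\{x_l/x_i,\ y_l/y_i\}\Bigr)^{-1}\ge\frac{\min\{x_i,y_i\}}{\sum_l\max\{x_l,y_l\}}.$$
Thus draw $j$ differs with probability at most $\|x-y\|_1/\sum_l\max\{x_l,y_l\}\le\|x-y\|_1/k$. In expectation, at most $\|x-y\|_1$ draws differ.

Finally, fix $k-1$ draws and pad their set to size $k-1$ with the smallest unused indices. The output contains this padded set whatever the remaining draw is. Changing one draw therefore changes the output by a symmetric difference of at most two. The triangle inequality completes the proof. □

## 6 Combining the Stages: The Utility–Stability Tradeoff

*Proof of Theorem 1.* The output has size $k$ by construction, which gives the bound $2k$. Theorem 5, inequality (1) and Theorem 4 give
$$\mathbb E|S_I\triangle S_{I'}|\le2\|x_I-x_{I'}\|_1\le4\sqrt k\,\min\{1/\lambda,\,1/\sqrt{2\lambda}\}.$$
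The coverage bound follows from Theorem 3 and part 1 of Theorem 5. □

**Remark 1 (Running time).** Suppose $y\in\Delta_k$ has objective value within $\zeta$ of the maximum. Lemma 1 and Pinsker's inequality give
$$\zeta\ge\lambda\sum_i y_i\log(y_i/x_{I,i})\ge\frac{\lambda}{2k}\|y-x_I\|_1^2.$$
A deterministic solver of accuracy $\zeta$ therefore adds at most $4\sqrt{2k\zeta/\lambda}$ to the sensitivity and $\zeta$ to the error. The ellipsoid method provides such a solver in time polynomial in the input size and $\log(1/\zeta)$.

## 7 The Lower Bound

The construction uses a chain $Z_0,\dots,Z_T$ of Gaussian functions, of which the instance reveals a noisy copy of $Z_0$. Each available set guesses two consecutive functions on a small block of their domain. Sets with consistent guesses fit together without overlap.

Consecutive functions are related by an isometry on the relevant blocks. A wrong guess for $Z_T$ must therefore cause overlap somewhere along the chain. We run $t$ chains in parallel, so that this overlap destroys almost all the coverage. The chains share one domain, which keeps the budget $k$ proportional to the number of input coordinates.

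### 7.1 Parameters and Gaussian Chains

Choose the following constants in order:

- an even integer $T\ge2$ with $T+4\le\delta T(T-1)$, and $\eta=1/(100(T+1))$;
- an integer $K\ge1$ with $\mathbb E(|G|-K)_+^2\le\eta^2$ for a standard Gaussian $G$;
- an integer $t\ge1/\eta$ such that $\beta:=TK^2/(4\eta^2t)$ satisfies $(1+2^{T^2})\beta\le c/2$.

Call the members of $V=\{0,\dots,T\}^t$ *types*. Let $q$ be the largest power of two with $|V|q^{T(T-1)}\le k$, and put
$$n=q^{T(T-1)},\qquad k_1=|V|n.$$
Then
$$k_1\le k\le2^{T^2}k_1,\qquad k^\delta\ge n^\delta\ge q^{T+4}.\tag{2}$$
In this section and Appendix A, asymptotic notation refers to $q\to\infty$ and hides constants that depend on $c$ and $\delta$.

Let $\mathbb F=\mathbb F_q$. The *points* are the matrices in $\mathcal P=\mathbb F^{T\times T}$. Choose vectors $d_v\in\mathbb F^T$ for $v\in V$ and $a_i\in\mathbb F^T$ for $i\in[t]$, such that within each family any $T$ vectors are linearly independent. Vandermonde vectors suffice for large $q$.

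- A *$v$-block* is a coset of $\{d_vy^\top:y\in\mathbb F^T\}$.
- An *$i$-fiber* is a coset of $\{ya_i^\top:y\in\mathbb F^T\}$.

For each $v$ there are $n$ blocks, and for each $i$ there are $n$ fibers. All have size $q^T$. A function on a subset of $\mathcal P$ is *$i$-invariant* if it takes equal values at points of the same $i$-fiber. For a block $B$, write $\langle f,g\rangle_B=\mathbb E_{p\in B}f(p)g(p)$, with associated norm $\|\cdot\|_B$.

The next two lemmas are proved in Appendix A. The first substitutes for independence between the chains, and the second constructs them.

**Lemma 3.** *If $B$ is a block and $\mu_i:B\to\mathbb R$ is $i$-invariant for each $i\in[t]$, then*
$$\operatorname{Var}_{p\in B}\Bigl(\sum_i\mu_i(p)\Bigr)\le(T-1)\sum_i\|\mu_i\|_B^2.$$

**Lemma 4.** *For each $i\in[t]$, there are a finite set $\Omega_i$ and linear maps $\gamma\mapsto Z^\gamma_{i,\ell}$, for $0\le\ell\le T$, from $\mathbb R^{\Omega_i}$ to $i$-invariant functions on $\mathcal P$, with the following properties.*

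1. *If $B$ is a $v$-block and $\ell=v_i\ge1$, then for all $\gamma,\gamma'$,*
$$\langle Z^\gamma_{i,\ell},Z^{\gamma'}_{i,\ell}\rangle_B=\langle Z^\gamma_{i,\ell-1},Z^{\gamma'}_{i,\ell-1}\rangle_B.$$
2. *For every block $B$ and every $\ell$, we have $\|Z^\gamma_{i,\ell}\|_B^2\le O(1/q)\|\gamma\|_2^2$.*
3. *If $\gamma$ is standard Gaussian, then each $Z^\gamma_{i,\ell}(p)$ is standard Gaussian, and for all $p,p'$,*
$$\bigl|\mathbb E\,Z^\gamma_{i,T}(p)Z^\gamma_{i,0}(p')\bigr|=O(q/\sqrt n).$$

### 7.2 The Hard Instances

**The partition gadget.** Let $Q=\eta\mathbb Z\cap[-K,K]$, and let $\pi:\mathbb R\to Q$ round to the nearest point, breaking ties upward. Let $Y$ consist of the midpoints of consecutive points of $Q$. Then
$$\mathbb E_{y\in Y}\operatorname{sgn}(z-y)=z/K\qquad\text{for }z\in Q.\tag{3}$$
Put $\Sigma=\{0,\dots,T\}\times Y\times\{\pm1\}$, and read $\ell-1$ as $T$ when $\ell=0$. For $z^-,z^+\in Q$, define
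$$A_\ell(z^-,z^+)=\{(\ell-1,y,-\operatorname{sgn}(z^--y)):y\in Y\}\ \cup\ \{(\ell,y,\operatorname{sgn}(z^+-y)):y\in Y\}.$$
This set has size $|\Sigma|/(T+1)$. For any $z_0,\dots,z_T\in Q$, the sets $A_\ell(z_{\ell-1},z_\ell)$, for $0\le\ell\le T$, partition $\Sigma$.

**The universe.** Let
$$U=\mathcal P\times\Sigma^t\times[D],\qquad D=\left\lfloor\frac{\sqrt n}{q^{T+3}|\Sigma|^t\,s}\right\rfloor.$$
By (2), $s=O(\sqrt n/q^{T+4})$, so $D\ge1$ for large $q$. Since $|\mathcal P|=nq^T$,
$$\frac{n^{3/2}}{2q^3s}\le|U|\le\frac{n^{3/2}}{q^3s}.\tag{4}$$

**The sets.** An *index* $j$ consists of:

- a type $v$ and a $v$-block $B$;
- an $i$-invariant function $z_i^-:B\to Q$ for every $i$;
- an $i$-invariant function $z_i^+:B\to Q$ for every $i$ with $v_i\ge1$.

We require that for each $i$ with $v_i\ge1$, some $\gamma'\in\mathbb R^{\Omega_i}$ satisfies
$$\|z_i^--Z^{\gamma'}_{i,v_i-1}\|_B\le5\eta\qquad\text{and}\qquad\|z_i^+-Z^{\gamma'}_{i,v_i}\|_B\le5\eta.\tag{5}$$
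Let $\mathcal J$ be the set of indices. The zero functions satisfy (5), so $k_1\le|\mathcal J|\le k_1|Q|^{2tq^T}$. In particular, $\log|\mathcal J|=O(q^T)$.

An *input* is a tuple $h=(h_1,\dots,h_t)$ in which $h_i:\mathcal P\to\mathbb R$ is $i$-invariant. We view it as a vector in $\mathbb R^{tn}$, with one coordinate for each $i$ and each $i$-fiber. The input supplies the missing functions: when $v_i=0$, put $z_i^+=\pi(h_i)|_B$. The instance $I(h)$ consists of the sets
$$F_j=\bigl\{(p,e,r)\in U:\ p\in B,\ e_i\in A_{v_i}(z_i^-(p),z_i^+(p))\text{ for all }i\bigr\},\qquad j\in\mathcal J.$$
Each set has size $|U|/k_1$. Neither $U$ nor $\mathcal J$ depends on $h$. Changing one coordinate of $h$ affects only the $|U|/n$ elements whose point lies in the corresponding fiber.

**The distribution.** Draw independent standard Gaussian vectors $\gamma_i\in\mathbb R^{\Omega_i}$, for $i\in[t]$, and $\nu\in\mathbb R^{tn}$. Put
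$$Z_{i,\ell}=Z^{\gamma_i}_{i,\ell},\qquad g=(Z_{1,0},\dots,Z_{t,0}),\qquad h=g+\nu/q.$$
Let $\bar Z_{i,0}=\pi(h_i)$, and let $\bar Z_{i,\ell}=\pi(Z_{i,\ell})$ for $\ell\ge1$. Let $\mathcal G$ be the event that for all $i$, all $\ell$ and all blocks $B$,
$$\tfrac12\le\|Z_{i,\ell}\|_B^2\le4\qquad\text{and}\qquad\|\bar Z_{i,\ell}-Z_{i,\ell}\|_B\le5\eta.$$

**Lemma 5.** *The event $\mathcal G$ has probability $1-o(1)$. On $\mathcal G$, some $k_1$ sets of $I(h)$ partition $U$.*

*Proof.* An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2L^2)}$ [Boucheron et al., 2013].

By part 2 of Lemma 4, both $\|Z_{i,\ell}\|_B$ and $\|(|Z_{i,\ell}|-K)_+\|_B$ are $O(q^{-1/2})$-Lipschitz in $\gamma_i$. Their second moments are $1$ and at most $\eta^2$, respectively. Except with probability $e^{-\Omega(q)}$, the first therefore lies in $[1-\eta,1+\eta]$ and the second is at most $2\eta$. There are $q^{O(1)}$ choices of $(i,\ell,B)$. So with probability $1-o(1)$ all these bounds hold, and also $\|\nu/q\|_\infty\le\eta$. In that case
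$$|\bar Z_{i,\ell}-Z_{i,\ell}|\le\tfrac52\eta+(|Z_{i,\ell}|-K)_+$$
pointwise, and $\mathcal G$ follows.

On $\mathcal G$, for each of the $k_1$ pairs $(v,B)$, take $z_i^-=\bar Z_{i,v_i-1}|_B$ and $z_i^+=\bar Z_{i,v_i}|_B$. This agrees with the input when $v_i=0$, and (5) holds with $\gamma'=\gamma_i$. Given $(p,e,r)\in U$, each $e_i$ lies in $A_\ell(\bar Z_{i,\ell-1}(p),\bar Z_{i,\ell}(p))$ for exactly one $\ell$. This determines $v$, and $p$ lies in exactly one $v$-block. □

### 7.3 Coverage Requires Correlation

For an index $j$, define its correlation with the ends of the chains by
$$C_j=\sum_{i:v_i=0}\langle z_i^-,Z_{i,T}\rangle_B.$$
We show that every set with small correlation lies almost entirely in the same small part of the universe.

**Lemma 6.** *On $\mathcal G$, every $S\subseteq\mathcal J$ with $|S|\le k$ satisfies*
$$f_{I(h)}(S)\le\frac c2|U|+\frac{|U|}{k_1}\,\bigl|\{j\in S:C_j>1\}\bigr|.$$

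*Proof.* Fix an outcome in $\mathcal G$. Give the element $(p,e,r)$, where $e_i=(\ell_i,y_i,\sigma_i)$, the score
$$\phi=\sum_{i=1}^t\phi_i,\qquad\phi_i=2K\sigma_iZ_{i,\ell_i}(p)-\tfrac12(-1)^{\ell_i}.$$
Draw an element uniformly from $U$, or uniformly from some $F_j$. Then $p$ is uniform on $\mathcal P$ or on the block of $j$, respectively, and each $\ell_i$ is independent of $p$. Since $\mathcal P$ is a disjoint union of blocks, in both cases
$$\mathbb E\phi_i^2\le(4K+\tfrac12)^2\le25K^2.$$
In both cases the $\phi_i$ are independent given $p$, so
$$\mathbb E\operatorname{Var}(\phi\mid p)\le25K^2t.\tag{6}$$

*Scores in $U$.* Here $\sigma_i$ is an independent uniform sign. As $T$ is even,
$$\mathbb E[\phi\mid p]=-\frac{t}{2(T+1)}=-50\eta t.$$
Let $U_0=\{\phi\ge-40\eta t\}$. By (6) and Chebyshev's inequality, $|U_0|\le\beta|U|$.

*Scores in $F_j$.* Let $j$ have type $v$ and block $B$. By (3),
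$$\mu_i(p):=\mathbb E[\phi_i\mid p]=z_i^+(p)Z_{i,v_i}(p)-z_i^-(p)Z_{i,v_i-1}(p)-\tfrac12\mathbf 1[v_i=0].$$
This function is $i$-invariant, and $\|\mu_i\|_B^2\le\mathbb E\phi_i^2\le25K^2$. Lemma 3 and (6) give $\operatorname{Var}\phi\le25TK^2t$.

We next bound the mean. If $v_i\ge1$, replace $z_i^+$ and $z_i^-$ by the functions in (5). Each replacement changes $\mathbb E_B\mu_i$ by at most $10\eta$. The two resulting inner products cancel by part 1 of Lemma 4, so $\mathbb E_B\mu_i\ge-20\eta$.

If $v_i=0$, then $\langle z_i^+,Z_{i,0}\rangle_B\ge\|Z_{i,0}\|_B^2-10\eta\ge\frac12-10\eta$. Hence $\mathbb E_B\mu_i\ge-10\eta-\langle z_i^-,Z_{i,T}\rangle_B$. Summing over $i$,
$$\mathbb E\phi\ge-20\eta t-C_j.$$
If $C_j\le1$, this is at least $-30\eta t$, and Chebyshev's inequality gives
$$\frac{|F_j\setminus U_0|}{|F_j|}\le\frac{25TK^2t}{(10\eta t)^2}=\beta.$$

The members of $S$ with $C_j\le1$ therefore cover at most $\beta|U|+k\beta|U|/k_1\le c|U|/2$ elements, by (2). Every other member covers $|U|/k_1$ elements. □

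### 7.4 Stability Prevents Correlation

**Lemma 7.** *Let $\mathcal B$ be an $s$-stable algorithm for instances with universe $U$ and index set $\mathcal J$, and suppose that it outputs at most $k$ indices. Let $S=\mathcal B(I(h);\omega)$, where $\omega$ is independent of the Gaussian vectors. Then*
$$\mathbb E\,\bigl|\{j\in S:C_j>1\}\bigr|=O(k/q).$$

*Proof.* For an input $w\in\mathbb R^{tn}$, let $X(w)\in[0,1]^{\mathcal J}$ be the vector of inclusion probabilities of $\mathcal B(I(w);\omega)$. If $w$ and $w'$ differ in one coordinate, their instances are joined by a path of at most $|U|/n$ adjacent pairs. Thus $\|X(w)-X(w')\|_1\le s|U|/n$.

The Gaussian convolution $x(w)=\mathbb E_\nu X(w+\nu/q)$ is smooth and has bounded derivatives. For a coordinate $b\in[tn]$, let $\nu^{(b)}$ be $\nu$ with coordinate $b$ set to zero. Then
$$\partial_bx(w)=q\,\mathbb E\bigl[\nu_b\bigl(X(w+\nu/q)-X(w+\nu^{(b)}/q)\bigr)\bigr],$$
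since the subtracted term has expectation zero. Consequently,
$$\|\partial_bx(w)\|_1\le qs|U|/n\qquad\text{and}\qquad\|x(w)\|_1\le k.\tag{7}$$

Each pair $(C_j,g)$ is a linear function of $(\gamma_1,\dots,\gamma_t)$, so it is jointly Gaussian and centered. As $|z_i^-|\le K$, parts 2 and 3 of Lemma 4 give, uniformly in $j$ and $b$,
$$\operatorname{Var}C_j=O(1/q),\qquad|\operatorname{Cov}(C_j,g_b)|=O(q/\sqrt n).$$
Gaussian integration by parts in $(\gamma_1,\dots,\gamma_t)$ yields
$$\mathbb E[x_j(g)\,C_j\tanh C_j]=\operatorname{Var}(C_j)\,\mathbb E[x_j(g)\tanh'(C_j)]+\sum_b\operatorname{Cov}(C_j,g_b)\,\mathbb E[\partial_bx_j(g)\tanh C_j].$$
Both $\tanh$ and $\tanh'$ are bounded by one in absolute value. Summing over $j$ and using (7) and (4),
$$\sum_j\mathbb E[x_j(g)\,C_j\tanh C_j]\le O\Bigl(\frac kq\Bigr)+O\Bigl(\frac q{\sqrt n}\Bigr)\cdot tn\cdot\frac{qs|U|}{n}=O\Bigl(\frac kq\Bigr).$$
Given $\gamma_1,\dots,\gamma_t$, the probability that $j\in S$ is $x_j(g)$. The function $C\tanh C$ is nonnegative, and it exceeds $\tanh1$ when $C>1$. The lemma follows. □

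### 7.5 Proof of Theorem 2

Let $\mathcal D$ be the distribution of $I(h)$ conditioned on $\mathcal G$. By Lemma 5, every instance in its support has a cover by $k_1\le k$ sets. By Lemmas 5–7, every algorithm $\mathcal B$ as in Lemma 7 satisfies
$$\mathbb E_{I\sim\mathcal D,\,\omega}\,f_I(\mathcal B(I;\omega))\le\bigl(c/2+O(1/q)\bigr)|U|\le c|U|.\tag{8}$$

It remains to reach the prescribed number of sets. Let $M=\lfloor\log m/\log|\mathcal J|\rfloor$. Since $\log m\ge q^{T+4}$, we have $M\ge1$ and $M=\Omega(\log m/q^T)$.

Draw $M$ independent instances from $\mathcal D$ on disjoint copies of $U$. For each $(j_1,\dots,j_M)\in\mathcal J^M$, form the union over $r\in[M]$ of the set $F_{j_r}$ in copy $r$. Add empty sets until there are $m$ sets. Combining the covers of the copies gives a cover by $k_1$ sets. By (4) and (2), for large $k$,
$$\mathrm{OPT}=M|U|=\Omega\Bigl(\frac{k^{3/2}\log m}{q^{T+3}s}\Bigr)\ge\frac{k^{3/2-\delta}\log m}{s}.$$

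Now run $\mathcal A$ on this instance. Fix all copies except copy $r$, discard any selected padding sets, and project the selected tuples to their $r$th entries. Projection increases neither cardinality nor symmetric difference. It therefore defines an $s$-stable algorithm for copy $r$, which covers the same elements of that copy as $\mathcal A$ does.

By (8), $\mathcal A$ covers at most $c|U|$ elements of each copy in expectation. Its expected total coverage is at most $cM|U|$, so some instance in the support satisfies the theorem. □

## 8 Limitations

Theorem 2 requires $\log m\ge k^\delta$ and leaves a gap of $k^\delta$ to Corollary 1. It determines the exponent of $k$ among guarantees that hold for all $m$ with polylogarithmic dependence on $m$. It does not exclude a better exponent under the promise that $m$ is polynomial in $k$. Its threshold on $k$ also grows very quickly as $c$ and $\delta$ decrease. All sensitivity guarantees are in expectation, and we have not evaluated the algorithm experimentally.

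## 9 Conclusion

Entropy regularization is more stable than its $\ell_1$ analysis indicates. At sensitivity $s$, it achieves the factor $1-1/e$ with additive error $O(k^{3/2}\log(m/k)/s)$. Neither unlimited computation nor a weaker constant factor lowers the exponent $3/2$ in general. The tradeoff for polynomially many sets remains open.

## A Proofs of Lemmas 3 and 4

Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. The functions $y\mapsto(-1)^{\operatorname{Tr}(\zeta^\top y)}$, for $\zeta\in\mathbb F^T$, form an orthonormal basis of the real functions on $\mathbb F^T$.

*Proof of Lemma 3.* Parametrize $B$ as $\{p_0+d_vy^\top:y\in\mathbb F^T\}$. Adding a multiple of $a_i$ to $y$ keeps the point in its $i$-fiber. Hence the Fourier coefficient $\hat\mu_i(\zeta)$ vanishes unless $\zeta^\top a_i=0$. A nonzero $\zeta$ satisfies this equation for at most $T-1$ values of $i$. By Parseval and Cauchy–Schwarz,
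$$\operatorname{Var}\Bigl(\sum_i\mu_i\Bigr)=\sum_{\zeta\ne0}\Bigl(\sum_i\hat\mu_i(\zeta)\Bigr)^2\le(T-1)\sum_i\|\mu_i\|_B^2.\qquad\square$$

*Proof of Lemma 4.* Fix $i$, and let $\Xi=\{\xi\in\mathbb F^{T\times T}:\xi a_i=0\}$, which has size $n$. For $\xi\in\Xi$, the character
$$w_\xi(p)=(-1)^{\operatorname{Tr}(\sum_{a,b}\xi_{ab}p_{ab})}$$
is $i$-invariant. On a $v$-block it satisfies
$$w_\xi(p_0+d_vy^\top)=w_\xi(p_0)\,(-1)^{\operatorname{Tr}((\xi^\top d_v)^\top y)}.\tag{9}$$
So on such a block, $w_\xi$ and $w_{\xi'}$ agree up to sign if $\xi^\top d_v=\xi'^\top d_v$, and are orthogonal otherwise.

**Choosing signs.** Take independent uniform signs $\chi_v(\zeta)$ for $v\in V$ and $\zeta\in\mathbb F^T$. For $1\le\ell\le T$, put
$$\theta_\ell(\xi)=\prod_{v:v_i=\ell}\frac{1+\chi_v(\xi^\top d_v)}2-\prod_{v:v_i=\ell}\frac{1-\chi_v(\xi^\top d_v)}2.$$
This is the common value of the signs involved if they all agree, and zero otherwise. Define
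$$\psi=\theta_1\cdots\theta_T,\qquad\Omega_i=\{\xi\in\Xi:\psi(\xi)\ne0\},\qquad W(p)=\sum_{\xi\in\Xi}\psi(\xi)w_\xi(p).$$
We claim that some choice of signs satisfies
$$|\Omega_i|\ge2^{-|V|-1}n\qquad\text{and}\qquad\max_p|W(p)|\le q\sqrt n.\tag{10}$$

Each $\xi$ belongs to $\Omega_i$ with probability at least $2^{-|V|}$, and $|\Omega_i|\le n$. So the first inequality holds with probability at least $2^{-|V|-1}$, which is a positive constant.

For the second, let $\xi\ne\xi'$. At most $T-1$ types satisfy $(\xi-\xi')^\top d_v=0$. Hence there is an $\ell\in\{1,\dots,T\}$ such that no type with $v_i=\ell$ satisfies this equation. The factor $\theta_\ell(\xi)$ then shares no random sign with any other factor of $\psi(\xi)\psi(\xi')$, and it has mean zero. Thus $\mathbb E\psi(\xi)\psi(\xi')=0$, and $\mathbb EW(p)^2\le n$.

The Bonami inequality states that a polynomial $W$ of degree at most $d$ in independent uniform signs satisfies $\|W\|_r\le(r-1)^{d/2}\|W\|_2$ for $r\ge2$ [O'Donnell, 2014, Theorem 9.21]. Apply it with $d=|V|$ and $r=T^2+1$. Markov's inequality gives
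$$\Pr\bigl[|W(p)|>q\sqrt n\bigr]=O(q^{-T^2-1}).$$
There are $q^{T^2}$ points, so the second inequality in (10) fails with probability $O(1/q)$. This proves the claim for large $q$. Fix signs that satisfy (10).

**The chain.** For $0\le\ell\le T$, define
$$Z^\gamma_{i,\ell}=|\Omega_i|^{-1/2}\sum_{\xi\in\Omega_i}\gamma_\xi\,\theta_1(\xi)\cdots\theta_\ell(\xi)\,w_\xi.$$

For part 1, expand both inner products. By (9), only pairs with $\xi^\top d_v=\xi'^\top d_v$ contribute. Since $v_i=\ell$, each such pair in $\Omega_i$ has $\theta_\ell(\xi)=\chi_v(\xi^\top d_v)=\theta_\ell(\xi')$. The extra factor $\theta_\ell(\xi)\theta_\ell(\xi')$ is therefore one.

For part 2, let $B$ be a $v$-block, and group the frequencies by the value of $\xi^\top d_v$. This is a nonzero $\mathbb F$-linear map on $\Xi$, because $T\ge2$ and $d_v\ne0$. Each group thus has at most $n/q$ members. Orthogonality between groups and Cauchy–Schwarz within groups give
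$$\|Z^\gamma_{i,\ell}\|_B^2\le\frac{n}{q|\Omega_i|}\|\gamma\|_2^2=O(1/q)\|\gamma\|_2^2.$$

For part 3, each $Z^\gamma_{i,\ell}(p)$ is a linear form in $\gamma$ whose coefficients are $\pm|\Omega_i|^{-1/2}$, so it is standard Gaussian. Finally, by (10),
$$\bigl|\mathbb E\,Z^\gamma_{i,T}(p)Z^\gamma_{i,0}(p')\bigr|=\frac{|W(p+p')|}{|\Omega_i|}=O(q/\sqrt n).\qquad\square$$

## B Sums of Submodular Functions

Let $f=\sum_uf_u$, where each $f_u:2^{[m]}\to[0,1]$ is monotone and submodular. Call two such instances adjacent if they differ in one summand. We make no running-time claim in this generality.

**Theorem 6.** *For every $\lambda>0$, there is an algorithm for such instances that has the sensitivity stated in Theorem 1 and expected value at least $\rho_k(\mathrm{OPT}-\lambda k\log(m/k))$.*

*Proof.* Run $\mathcal A_\lambda$ with $H=\sum_uh_u$, where $h_u$ is the extension of Calinescu et al. [2007]:
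$$h_u(x)=\min_{A\subseteq[m]}\Bigl\{f_u(A)+\sum_ix_i\bigl(f_u(A\cup\{i\})-f_u(A)\bigr)\Bigr\}.$$
This function is concave, and the choice $A=[m]$ shows that it takes values in $[0,1]$ on $\Delta_k$. All marginal values lie in $[0,1]$, so $\sqrt{h_u(x)}$ is a minimum of $1$-Lipschitz functions of $\sqrt x$. Hence Lemma 2 holds for $h_u$, and the sensitivity proof is unchanged.

Monotonicity and submodularity give $h_u(\mathbf 1_S)\ge f_u(S)$. Comparing the maximizer $x$ with the indicator of an optimal $k$-set gives $H(x)\ge\mathrm{OPT}-\lambda k\log(m/k)$.

Let $A_j$ be the set of the first $j$ draws. By the definition of $h_u$,
$$\mathbb E[f_u(A_{j+1})-f_u(A_j)\mid A_j]\ge\frac{h_u(x)-f_u(A_j)}k.$$
Iterating from $f_u(\varnothing)\ge0$ gives $\mathbb Ef_u(A_k)\ge\rho_kh_u(x)$. Padding cannot decrease the value, so summing over $u$ completes the proof. □
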